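\documentclass[conference]{IEEEtran}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\Cex}{C_{\mathrm{ex}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Price of Exact Repair in Heterogeneous Distributed Storage Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much capacity a \emph{heterogeneous} distributed storage system can lose when failed nodes must be repaired exactly rather than functionally. The system has $n$ nodes, any $k$ of which must determine the file and any $d\geq k$ of which must be able to repair any other. A homogeneous system loses at most a factor of two. We show that the worst-case loss of a heterogeneous system is a factor $\Theta(k)$ whenever $d\leq n-2$. Even with unit disks, links of bandwidth zero or one, and $k=d=n-2$, functional repair can store $n/\mathrm{polylog}(n)$ units while no exact-repair code, linear or not, stores more than $1+\eps$. Either of two conditions prevents this collapse. If $d=n-1$, the loss is $O(\log k\log\log k)$, and it is at most three if the links are also symmetric. If the repair bandwidth depends only on the helper, the loss is at most two for all parameters.
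\end{abstract}

\section{Introduction}\label{sec:intro}

A distributed storage system (DSS) keeps a file alive by replacing each failed node with a new one that downloads data from $d$ helpers. Dimakis \emph{et al.}~\cite{DGWWR} found the capacity of such a system under \emph{functional} repair, in which the new node may store anything that keeps the file recoverable from every $k$ nodes. In practice one prefers \emph{exact} repair, in which the lost data are restored, because the code then never changes.

When all nodes have the same resources, this preference is cheap. The exact-repair capacity can be strictly smaller than the functional one~\cite{Tian14}, but product-matrix codes~\cite{RSK} always attain at least half of it. The functional capacity is therefore a reliable guide to what a homogeneous system can store.

Ernvall, El Rouayheb, Hollanti and Poor~\cite{EEHP} introduced a model in which the storage capacities and repair bandwidths are arbitrary, as they may be in a peer-to-peer system. They bounded its capacity, and determined the functional capacity when the bandwidth depends only on the helper. They also remarked that their results based on flow graphs have no evident counterpart for exact repair. We study a quantitative question that this remark suggests. Call the ratio of the functional capacity $C$ to the exact-repair capacity $\Cex$ the \emph{price of exact repair}. How large can heterogeneity make this price, and which kind of heterogeneity is responsible?

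\paragraph*{Contributions}
We determine the worst-case price up to an absolute constant for all $k\leq d\leq n-2$: it is $\Theta(k)$. In our extremal systems, no exact-repair code beats plain replication by more than a factor $1+\eps$. The reason is that a node which must tolerate one absent helper can be forced to store only information that two other nodes have in common. This lets us build a network of comparators into the system. The construction uses links of very different bandwidths, including zero. Unequal disks are not essential: for $k=d=n-2$, they can be made identical at the cost of a polylogarithmic factor.

We then show that a large price requires both an absent helper and bandwidths that depend on more than the helper. For $d=n-1$ we construct exact-repair codes within a factor $O(\log k\log\log k)$ of $C$. For bandwidths that depend only on the helper we construct codes within a factor two of $C$. Thus the capacity formula of~\cite{EEHP} gives the exact-repair capacity up to a factor two.

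\paragraph*{Related work}
For homogeneous systems, the exact-repair tradeoff was recently determined for $k=d$~\cite{Tian26}; see~\cite{Lin26} for linear codes. Patra and Barg~\cite{PB} stack codes of different repair degrees to attain the minimum-storage point with equal disks and unequal downloads. Our factor-two construction also stacks codes, and handles arbitrary disks at every operating point. For storage codes on graphs, packing directed cycles is known to be optimal within a factor $O(\log n\log\log n)$~\cite{CASL,Maz}, by the feedback set theorems of~\cite{Sey,ENSS}. Our result for $d=n-1$ builds on this. It adds recovery from any $k$ nodes, allows bandwidth constraints, and replaces $n$ by $k$ in the factor.

The closest precedents of our lower bounds concern abstract systems of functional dependencies. Gadouleau~\cite{Gad} showed that a closure operator of any rank $r\geq2$ can have entropy arbitrarily close to one. His theorem does not control the number of elements, which is the issue here. Dvir, Gopi, Gu and Wigderson~\cite{DGGW} raised the question of the gap between the rank and the functional rank of a \emph{spanoid} on $n$ elements, and amplified the gap of the pentagon to a small power of $n$. Our construction gives a gap of $n/\mathrm{polylog}(n)$. It uses two known ideas: placing comparators along the edges of an expander~\cite{AKS}, and the fact that a comparator cannot increase the total of a submodular measure~\cite{RPRC}.

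\paragraph*{Organization}
Section~\ref{sec:model} describes the model and Section~\ref{sec:results} states the results. Section~\ref{sec:gap} treats the worst case for $d\leq n-2$. Sections~\ref{sec:all} and~\ref{sec:helper} give the codes for $d=n-1$ and for helper-dependent bandwidths. Section~\ref{sec:conclusion} concludes. Two supporting proofs are in the Appendix.

\section{Model}\label{sec:model}

We use the model of~\cite{EEHP}. The nodes are indexed by $[n]=\{1,\dots,n\}$, and $1\leq k\leq d\leq n-1$. Node $j$ stores at most $\alpha_j$ units of data. Any $k$ nodes must determine the file, which is uniformly distributed. When node $j$ fails, it is repaired from a set $S\subseteq[n]\setminus\{j\}$ of $d$ helpers, and helper $i$ sends at most $\beta_{ijS}$ units computed from its own content. Repair must succeed for \emph{every} $S$. We write
$$u=n-1-d$$
for the number of surviving nodes absent from a repair. The bandwidths are \emph{link-dependent} if $\beta_{ijS}=\beta_{ij}$, which is automatic for $d=n-1$. They are \emph{helper-dependent} if $\beta_{ijS}=\beta_i$.

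A unit may consist of any number of symbols of any alphabet, and entropies are measured in units. The capacity $C$ is the supremum of the file sizes that can be maintained through every sequence of failures and helper sets, with coding maps that may depend on the past of that sequence. The capacity $\Cex\leq C$ is defined in the same way, except that the content $W_j$ of node $j$ must be a fixed function of the file.

For $K\subseteq[n]$ and $j\notin K$, let
\begin{equation}\label{eq:cost}
c(j|K)=\min\Big\{\alpha_j,\ \min_{S}\sum_{i\in S\setminus K}\beta_{ijS}\Big\}.
\end{equation}
A \emph{list} is a sequence $f_1,f_2,\dots$ of distinct nodes. Its \emph{cost} is $\sum_i c(f_i|\{f_1,\dots,f_{i-1}\})$.

\begin{proposition}\label{pr:cap}
The capacity $C$ is the minimum cost of a list of length $k$.
\end{proposition}

For helper-dependent bandwidths this is the capacity formula of~\cite{EEHP}. We prove the general form in Appendix~\ref{app:cap}. Since the cost is continuous in the parameters, in all code constructions we may round the parameters down to rationals and scale them to integers.

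In a linear code, we identify the content of a node with a space of linear forms. We use the following consequence of Rado's theorem on independent transversals~\cite{Rado}, in its defect form.

\begin{lemma}\label{lem:rado}
Let $V_0,\dots,V_m$ be subspaces of a finite-dimensional space. If $r_i$ vectors are chosen from $V_i$ for each $i\in[m]$, then the largest possible dimension of their span together with $V_0$ is
$$\min_{J\subseteq[m]}\Big(\sum_{i\in J}r_i+\dim\Big(V_0+\sum_{i\in[m]\setminus J}V_i\Big)\Big).$$
\end{lemma}

A rank is attained when a suitable minor, viewed as a polynomial in the coding coefficients, does not vanish. Finitely many ranks that are attainable separately are therefore attained together over a large enough field. We call such a choice of coefficients \emph{generic}. In particular, if the stored symbols are linear forms in some source symbols and every $k$ nodes have rank at least $M$, we can store a file of size $M$ by making the source symbols generic linear forms in the file.

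\section{Main Results}\label{sec:results}

Our first theorem says that the worst-case price is $\Theta(k)$ as soon as one surviving node may be absent from a repair.

\begin{theorem}\label{th:gap}
Every DSS satisfies $\Cex\geq C/k$. Conversely, for every $\eps>0$ there are $\delta>0$ and $k_0$ such that, for all $k_0\leq k\leq d\leq n-2$, some DSS with link-dependent bandwidths has
$$C\geq\delta k\qquad\text{and}\qquad\Cex\leq1+\eps.$$
\end{theorem}

Nearly the same price occurs with identical disks.

\begin{theorem}\label{th:unit}
For every $\eps>0$ there is $\delta>0$ such that, for all large $n$, some DSS with $k=d=n-2$, all $\alpha_j=1$ and all $\beta_{ij}\in\{0,1\}$ has
$$C\geq\frac{\delta n}{\log^2n\,\log\log n}\qquad\text{and}\qquad\Cex\leq1+\eps.$$
\end{theorem}

In the systems of both theorems, replication stores one unit with exact repair.

Theorem~\ref{th:unit} has a consequence outside storage. A spanoid~\cite{DGGW} on $[n]$ is a collection of inference rules $A\to j$ with $A\subseteq[n]$ and $j\in[n]$. Its \emph{rank} is the smallest size of a set from which all of $[n]$ can be inferred. Its \emph{functional rank} is the supremum of $\log_{|\Sigma|}|\mathcal{C}|$ over alphabets $\Sigma$ and codes $\mathcal{C}\subseteq\Sigma^n$ in which, for every rule, the coordinates in $A$ determine coordinate $j$.

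\begin{corollary}\label{cor:spanoid}
For fixed $\eps>0$ and all large $n$, some spanoid on $n$ elements has rank $\Omega(n/(\log^2n\log\log n))$ and functional rank at most $1+\eps$.
\end{corollary}

The price is much smaller when all surviving nodes help.

\begin{theorem}\label{th:all}
Every DSS with $d=n-1$ satisfies $\Cex\geq C/(\kappa+1)$, where $\kappa=O(\log k\log\log k)$ depends only on $k$. If moreover $\beta_{ij}=\beta_{ji}$ for all $i,j$, then $\Cex\geq C/3$.
\end{theorem}

Finally, unequal disks and unequal upload rates alone never make exact repair expensive.

\begin{theorem}\label{th:helper}
Every DSS with helper-dependent bandwidths satisfies $\Cex\geq C/2$.
\end{theorem}

\section{Systems with an Absent Helper}\label{sec:gap}

\subsection{Circuits \& an Example}

A \emph{circuit} is a directed acyclic graph whose vertices are \emph{inputs}, AND gates and OR gates. Inputs have no predecessors, each gate has two distinct predecessors, and one gate $o$ is the output. Each vertex $v$ has a positive integer weight $w_v$, and inputs have weight one.

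We read a circuit in two ways, one for each kind of repair. First, a set $P$ of vertices \emph{activates} its own members and, recursively, every OR gate with an active predecessor and every AND gate with two active predecessors. Second, random variables $(X_v)$ are \emph{consistent} if the following holds for every gate $v$, with predecessors $x$ and $y$:
\begin{itemize}
\item if $v$ is an AND gate, $X_v$ is a function of $(X_x,X_y)$;
\item if $v$ is an OR gate, $X_v$ is a function of $X_x$ alone, and also a function of $X_y$ alone.
\end{itemize}

A \emph{comparator} is a pair of gates $x\wedge y$ and $x\vee y$. If neither is in $P$, the pair has as many active vertices as $\{x,y\}$. For consistent variables,
\begin{equation}\label{eq:comp}
\begin{split}
H(X_{x\wedge y})+H(X_{x\vee y})&\leq H(X_x,X_y)+I(X_x;X_y)\\
&=H(X_x)+H(X_y).
\end{split}
\end{equation}

\begin{example}
Take inputs $x,y,z$ and four gates of weight two:
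$$g_1=x\wedge y,\quad g_2=x\vee y,\quad g_3=g_2\wedge z,\quad o=g_1\vee g_3.$$
This circuit computes majority, so weight two is needed to activate $o$. If the inputs have entropy at most one, then \eqref{eq:comp} gives
\begin{align*}
2H(X_o)&\leq H(X_{g_1})+H(X_{g_3})\\
&\leq H(X_{g_1})+H(X_{g_2})+H(X_z)\leq3.
\end{align*}
The embedding of Section~\ref{sec:embed} turns it into a DSS with $(n,k,d)=(9,7,7)$, $C\geq2$ and $\Cex\leq3/2$.
\end{example}

The next lemma makes the activation weight proportional to the size of the circuit, while the entropy of the output stays close to one.

\begin{lemma}\label{lem:circuit}
Let $\eps>0$, $q\in\{2,4\}$, $T\geq2$ and $Q=q^T$. There is a circuit with all weights at most $Q$ and $w_o=Q$ such that:
\begin{enumerate}
\item No set of weight less than $Q$ activates $o$.
\item If $(X_v)$ is consistent and every input has entropy at most one, then $H(X_o)\leq1+\eps$.
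\item For $q=4$ the circuit has $O(Q)$ vertices. For $q=2$ its total weight is $O(QT^2\log T)$. The implied constants depend only on $\eps$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For $t\in[T]$ let $s_t=q^{t-1}$. Put
$$\eta=18\sum_{t=1}^{T}\frac{s_t}{2^t},\quad m_0=\Big\lceil\frac{\eta}{\eps}\Big\rceil,\quad m_t=2m_{t-1}+18s_t.$$
We may assume $\eps\leq1$, so that $m_0\geq2$. For all $t$,
\begin{equation}\label{eq:mt}
m_t/2^t\leq m_0+\eta\leq(1+\eps)m_0.
\end{equation}

\emph{Construction.} We describe the circuit by wires, each of which carries one vertex at a time. We start with $m_T$ wires carrying distinct inputs and perform stages $T,T-1,\dots,1$ in this order. Stage $t$ divides its $m_t$ wires into $2m_{t-1}$ \emph{main} wires and $18s_t$ \emph{drains}. It uses a bipartite graph between them in which any $s_t$ main wires have more than $9s_t$ neighbors, and each main wire has degree at most
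$$\Delta_t=\lceil\log_2(m_t/s_t)\rceil+20.$$
To obtain it, let each main wire pick $\Delta_t$ drains independently and uniformly. With $s=s_t$, the probability that some $s$ main wires make all their picks within some $9s$ drains is at most
$$(em_t/s)^s\,2^{18s}\,2^{-s\Delta_t}\leq(e/4)^s<1.$$

For each edge of this graph in turn, apply a comparator to its two wires. Put the AND gate on the main wire and the OR gate on the drain. Then discard the drains, pair up the main wires, and merge each pair by an OR gate. This leaves $m_{t-1}$ wires. All gates of stage $t$ have weight $Q/s_t$. After stage~$1$, merge the remaining $m_0$ wires by a tree of OR gates of weight $Q$, with root $o$.

\emph{Activation.} Let $P$ have weight less than $Q$. It contains fewer than $Q$ inputs, at most $s_t-1$ gates of stage $t$, and no gate of the final tree. We claim that if at most $8s_t$ active wires enter stage $t$, then at most $2(s_t-1)$ leave it.

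A comparator preserves the number of active wires, except that each of its gates in $P$ may add one. So fewer than $9s_t$ wires are active after the last comparator of the stage. Call a main wire \emph{clean} if none of its AND gates in this stage is in $P$. If a clean wire ends active, then, going backwards along it, both predecessors of each of its AND gates are active. An active drain stays active, so all neighbors of this wire end active. By the choice of the graph, at most $s_t-1$ clean wires end active. Each active wire leaving the stage can be charged to one of these, or to a gate in $P$ that is its merging gate or lies on one of its two main wires. Nothing is charged twice, which proves the claim.

Since $Q\leq8s_T$ and $2s_t\leq8s_{t-1}$, the claim applies to every stage. As $s_1=1$, no active wire leaves stage $1$. Hence $o$ is not active.

\emph{Entropy.} The sum of the entropies on the wires starts at $m_T$ or less. Comparators do not increase it, by \eqref{eq:comp}, and neither does discarding wires. Merging in pairs at least halves it, since an OR gate has no more entropy than either predecessor. By \eqref{eq:mt}, one of the last $m_0$ wires has entropy at most $1+\eps$, and $X_o$ is a function of that wire.

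\emph{Size.} There are $m_T$ inputs, at most $3m_t\Delta_t$ gates in stage $t$, and $m_0-1$ gates in the final tree. For $q=4$ we have $\eta<9\cdot2^T$, so $m_t=O(Q2^{t-T})$ and $\Delta_t=O(T-t+1)$. The total is $O(Q)$. For $q=2$ we have $\eta=9T$, so $m_t=O(T2^t)$ and $\Delta_t=O(\log T)$. Each stage then has weight $O(QT\log T)$, and the inputs and the final tree have weight $O(QT)$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:gap}}\label{sec:embed}

We first show that $\Cex\geq C/k$. Starting from the empty list, keep appending a node $j$ with $c(j|K)<C/k$, where $K$ is the set listed so far. By Prop.~\ref{pr:cap}, this stops with $|K|<k$. Store nothing on $K$, and store a copy of a file of size $C/k$ on every other node. By \eqref{eq:cost}, each such node has room for its copy, and can download it in disjoint pieces from the helpers in $S\setminus K$ for every $S$. Any $k$ nodes include a copy.

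For the converse we use systems of the following form. Each node $j$ has a set $N_j\subseteq[n]\setminus\{j\}$ of more than $u$ \emph{suppliers}. We set $\beta_{ij}=\max_l\alpha_l$ for $i\in N_j$, and $\beta_{ij}=0$ otherwise. A helper set omits an arbitrary set of $u$ surviving nodes, which gives two facts.
\begin{itemize}
\item[(E)] Under exact repair, $W_j$ is a function of the contents of any $|N_j|-u$ suppliers.
\item[(F)] A node $j$ in a list costs zero if at most $u$ of its suppliers are unlisted when it is appended. Otherwise it costs $\alpha_j$. We call it \emph{free} or \emph{paid} accordingly.
\end{itemize}

Let $k\leq d\leq n-2$, so that $u\geq1$. For large $k$, Lemma~\ref{lem:circuit} with $q=4$ gives a circuit with at most $k$ vertices and $Q\geq\delta k$. Make each vertex $v$ a node with $\alpha_v=w_v$. The other nodes are \emph{spares}, with storage $Q$. There are at least $n-k\geq u+1$ spares, so we can choose suppliers as follows.
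\begin{center}
\begin{tabular}{l|l}
Node & Suppliers\\ \hline
AND gate & its two predecessors and $u$ spares\\
OR gate & its two predecessors and $u-1$ spares\\
input & $o$ and $u$ spares\\
spare & $o$ and $u$ other spares
\end{tabular}
\end{center}

Consider an exact-repair code. By (E), the contents of the circuit nodes are consistent, and the inputs and spares are functions of $W_o$. Then so are all the gates, and hence so is the file. Lemma~\ref{lem:circuit} gives $\Cex\leq1+\eps$.

Now suppose that a list of length $k$ costs less than $Q$. It contains $o$ or a spare, because the circuit has at most $k$ vertices. Cut the list off after the first such node. That node has storage $Q$, so it is free. Until it is appended, $o$ and all spares are unlisted, and by (F) no input or spare can be free. So the last node is $o$. For the same reason, each free OR gate comes after one of its predecessors, and each free AND gate comes after both. The paid nodes therefore activate every listed node, including $o$. Their weight is less than $Q$, contradicting Lemma~\ref{lem:circuit}. Thus $C\geq Q$.\hfill\IEEEQED

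\subsection{Proofs of Theorem~\ref{th:unit} and Corollary~\ref{cor:spanoid}}

Here $u=1$ and all nodes have unit storage. For large $n$, Lemma~\ref{lem:circuit} with $q=2$ gives a circuit of total weight at most $n/6$ with $Q\geq\delta n/(\log^2n\log\log n)$. Represent each vertex $v$ by a \emph{bundle} $B_v$ of $w_v+1$ nodes and possibly some auxiliary nodes.
\begin{itemize}
\item If $v=x\wedge y$, each node of $B_v$ has suppliers $B_x\cup B_y$.
\item If $v=x\vee y$, add sets $B_v'$ and $B_v''$ of $w_v+1$ auxiliary nodes each. Nodes of $B_v'$ have suppliers $B_x$, and nodes of $B_v''$ have suppliers $B_y$. The two suppliers of the $i$th node of $B_v$ are the $i$th nodes of $B_v'$ and $B_v''$.
\item If $v$ is an input, add two auxiliary nodes, each with suppliers $B_o$. They are the two suppliers of each node of $B_v$.
\end{itemize}
At most $6w_v$ nodes represent $v$. Any remaining nodes have suppliers $B_o$.

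In an exact-repair code, let $X_v$ be the joint content of $B_v$. By (E) these variables are consistent. For an input, $X_v$ is a function of a single auxiliary node, so $H(X_v)\leq1$. As before, every node is a function of $X_o$. Hence $\Cex\leq1+\eps$.

Suppose that a list of length $n-2$ costs less than $Q$. Append the last two nodes, which are free by (F). Let $P$ be the set of vertices $v$ such that at least $w_v$ of the nodes representing $v$ are paid. Its weight is less than $Q$. Say that $v$ is \emph{reached} when $w_v$ nodes of $B_v$ have been listed. We show by induction along the list that $P$ activates every vertex $v$ reached no later than $o$. We may assume that $v\notin P$.

If $v=x\wedge y$, one of the first $w_v$ listed nodes of $B_v$ is free. At most one node of $B_x\cup B_y$ was unlisted at that moment, so both $x$ and $y$ were reached before $v$.

If $v=x\vee y$, each of the first $w_v$ listed nodes of $B_v$ is paid or comes after one of its two suppliers. These pairs of suppliers are disjoint and $v\notin P$, so one of the suppliers already listed is free. Hence $x$ or $y$ was reached before $v$.

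If $v$ is an input, none of its four nodes is paid. The first listed node of $B_v$ then comes after a free auxiliary node. So $o$ was reached strictly before $v$, and this case does not occur.

It follows that $P$ activates $o$, a contradiction. Thus $C\geq Q$, which proves Th.~\ref{th:unit}.

For Cor.~\ref{cor:spanoid}, take the rules $N_j\setminus\{i\}\to j$ for all $j$ and $i\in N_j$. Listing a spanning set $A$ first, and then the other nodes in the order in which they are inferred, costs at most $|A|$. So the rank is at least $Q$. A uniformly random codeword of a code obeying the rules satisfies (E), so the functional rank is at most $1+\eps$.\hfill\IEEEQED

\section{Systems in Which All Nodes Help}\label{sec:all}

Let $d=n-1$. Let $G$ be the complete directed graph on $[n]$, with weight $\alpha_j$ on node $j$ and $\beta_{ij}$ on arc $(i,j)$. A set $F$ of nodes and arcs \emph{frees} node $j$ if no infinite backward walk from $j$ avoids $F$. In particular, $F$ frees its own nodes.

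If $F$ frees at least $k$ nodes, then $C$ is at most the weight of $F$. Indeed, list the nodes of $F$ first, and then the other freed nodes in a topological order of the graph that they induce in $G-F$. When one of the latter is appended, all arcs into it from unlisted nodes belong to $F$. Keeping the first $k$ nodes gives the claim.

A \emph{packing} assigns a value $y_\sigma\geq0$ to each directed cycle $\sigma$, so that the total through each node or arc is at most its weight. Let $\nu(B)$ be the maximum of $\sum_\sigma y_\sigma$ over packings in the induced graph $G[B]$. We prove the following in Appendix~\ref{app:free}.

\begin{lemma}\label{lem:free}
There is an integer $\kappa=O(\log k\log\log k)$, depending only on $k$, such that in every $G[B]$ some set of weight at most $\kappa\nu(B)$ frees at least $\min\{k,|B|\}$ nodes. If $\beta_{ij}=\beta_{ji}$ for all $i,j$, this holds with $\kappa=2$.
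\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{th:all}]
Let $p=1/(\kappa+1)$ and let $y$ be a rational maximum packing in $G$. Scale so that all quantities below are integers. The code has two parts.

The first part keeps data alive. Each cycle $\sigma$ has $(1-p)y_\sigma$ source symbols of its own. They are stored on all nodes of $\sigma$, and a new node copies them from its predecessor on $\sigma$.

The second part spreads these symbols to the other nodes, using the remaining fraction $p$ of every resource. Form a network with $p\alpha_j$ unit edges from $j_{\rm in}$ to $j_{\rm out}$ and $p\beta_{ij}$ unit edges from $i_{\rm out}$ to $j_{\rm in}$. The symbols of $\sigma$ are available at $j_{\rm in}$ for every $j\in\sigma$. As in~\cite{KM}, each edge carries a linear combination of the symbols that enter its tail or are available there. The edge symbols $\mathbf{z}$ and source symbols $\mathbf{s}$ thus satisfy $\mathbf{z}=\mathbf{A}\mathbf{z}+\mathbf{B}\mathbf{s}$, which determines $\mathbf{z}$ if $\mathbf{I}-\mathbf{A}$ is invertible. Node $j$ stores the symbols on the edges from $j_{\rm in}$ to $j_{\rm out}$. It can be repaired exactly: it recovers its cycle symbols, and each helper $i$ computes and sends the symbols on the edges from $i_{\rm out}$ to $j_{\rm in}$.

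For a set $K$ of $k$ nodes, let $\rho_K$ be the largest number of distinct source symbols that can be routed along edge-disjoint paths to $\{j_{\rm out}:j\in K\}$. Coefficients equal to one along these paths and zero elsewhere make $\mathbf{A}$ nilpotent and give $K$ rank at least $\rho_K$. So generic coefficients make $\mathbf{I}-\mathbf{A}$ invertible and give every $K$ rank at least $\rho_K$. It remains to show that $\rho_K\geq pC$.

Take a minimum cut for this routing problem. Let $Z\supseteq K$ consist of the nodes $j$ with $j_{\rm out}$ on the sink side, and let $B\subseteq Z$ consist of those that also have $j_{\rm in}$ on the sink side. By the max-flow min-cut theorem,
\begin{equation}\label{eq:cut}
\rho_K\geq p\sum_{j\in Z\setminus B}\alpha_j+p\sum_{\substack{i\notin Z\\ j\in B}}\beta_{ij}+p\kappa\sum_{\sigma\cap B\neq\emptyset}y_\sigma,
\end{equation}
where we used $1-p=p\kappa$. The last sum is at least $\nu(B)$. Otherwise we could improve $y$ by replacing the cycles that meet $B$ with a maximum packing in $G[B]$.

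Let $F$ consist of the nodes in $Z\setminus B$, the arcs entering $B$ from outside $Z$, and the set given by Lemma~\ref{lem:free} for $G[B]$. It frees at least $|Z\setminus B|+\min\{k,|B|\}\geq k$ nodes of $G$. By \eqref{eq:cut}, its weight is at most $\rho_K/p$. Hence $C\leq\rho_K/p$.
\end{IEEEproof}

\section{Helper-Dependent Bandwidths}\label{sec:helper}

\subsection{The Code}

We recall the product-matrix code of~\cite{RSK}. Its source symbols are the entries of a symmetric $D\times D$ matrix $\mathbf{M}$. Fix vectors $\psi_1,\dots,\psi_n$ of length $D$, any $D$ of which are independent. The \emph{share} of node $j$ is $\mathbf{M}\psi_j$. A node $i$ that holds its share can compute the symbol $\psi_j^{\top}\mathbf{M}\psi_i=\psi_i^{\top}\mathbf{M}\psi_j$, and any $D$ such symbols determine the share of $j$. The matrices for which $s\leq D$ given shares vanish are the symmetric forms on a space of dimension $D-s$. So any $s$ shares have rank
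\begin{equation}\label{eq:phi}
\phi(D,s)=\sum_{i=0}^{s-1}\max\{D-i,0\}\geq\frac{D}{2}\min\{s,D+1\}.
\end{equation}

We stack $d$ layers. Layer $t$ consists of $b_t$ independent copies of this code with $D=d_t=d+1-t$. Write
$$\hat\alpha_t=\sum_{l\leq t}b_ld_l,\qquad\hat\beta_t=\sum_{l\leq t}b_l.$$
We choose the $b_t$ and renumber the nodes together. Suppose that nodes $1,\dots,t-1$ have been numbered. Take the largest $b_t\geq0$ such that $\hat\alpha_t\leq\alpha_i$ and $\hat\beta_t\leq\beta_i$ for every unnumbered node $i$. Give the number $t$ to a node at which one of these constraints is tight. After $d$ steps, number the other nodes arbitrarily and put $\hat\alpha_j=\hat\alpha_d$ and $\hat\beta_j=\hat\beta_d$ for $j>d$. Then $\hat\alpha_j\leq\alpha_j$ and $\hat\beta_j\leq\beta_j$ for all $j$, and
\begin{equation}\label{eq:tight}
\alpha_j=\hat\alpha_j\quad\text{or}\quad\beta_j=\hat\beta_j\qquad\text{for each }j\leq d.
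\end{equation}
After scaling, the $b_t$ are integers.

Node $j$ stores its shares of the layers $t\leq j$, and helps only in those layers. This takes storage $\hat\alpha_j$ and bandwidth $\hat\beta_j$. It fills the rest of its disk with $\alpha_j-\hat\alpha_j$ fixed generic combinations of its shares of \emph{all} layers.

Only $t-1$ nodes do not help in layer $t$, so any $d$ helpers include $d_t$ that do. A new node can therefore rebuild its shares of all layers, and from them its exact content.

\subsection{Proof of Theorem~\ref{th:helper}}

Fix a set $K$ of $k$ nodes. Apply Lemma~\ref{lem:rado} with $V_0$ spanned by the shares that these nodes store in full, and $V_j$ spanned by all shares of node $j\in K$. For some $J\subseteq K$, the rank of $K$ is
\begin{equation}\label{eq:rank}
\rho_K=\sum_{j\in J}(\alpha_j-\hat\alpha_j)+\sum_{t=1}^{d}b_t\,\phi(d_t,k_t),
\end{equation}
where $k_t=k-|J\cap[t-1]|$. Removing nodes $j>d$ from $J$ leaves every $k_t$ unchanged and does not increase the first sum. So we may take the minimizer $J$ inside $[d]$.

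We construct a list of cost at most $2\rho_K$. Order the nodes of $[d+1]$ in three groups: first $J$, then the other nodes $j\leq d$ with $\alpha_j=\hat\alpha_j$, and then the rest in \emph{decreasing} order. Let $L\supseteq J$ consist of the first $k$ nodes.

A node of the first group costs at most $\alpha_j$, and a node of the second at most $\hat\alpha_j$. For a node $j$ of the third group, use the helper set $[d+1]\setminus\{j\}$. Its unlisted helpers $i$ belong to the third group and satisfy $i<j$, so $\beta_i=\hat\beta_i$ by \eqref{eq:tight}. Its cost is thus at most
$$\sum_{i<j}\hat\beta_i=\sum_{t<j}(j-t)b_t\leq\hat\alpha_j.$$
By Prop.~\ref{pr:cap},
\begin{align*}
C&\leq\sum_{j\in J}(\alpha_j-\hat\alpha_j)+\sum_{j\in L}\hat\alpha_j\\
&=\sum_{j\in J}(\alpha_j-\hat\alpha_j)+\sum_{t=1}^{d}b_td_t\,\big|L\setminus[t-1]\big|.
\end{align*}
Since $J\subseteq L\subseteq[d+1]$, we have $|L\setminus[t-1]|\leq\min\{k_t,d_t+1\}$. Equations \eqref{eq:phi} and \eqref{eq:rank} now give $C\leq2\rho_K$ for every $K$.\hfill\IEEEQED

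\section{Conclusion}\label{sec:conclusion}

The functional capacity of a heterogeneous DSS predicts its exact-repair capacity within a factor two when the bandwidths depend only on the helper, and within a factor $O(\log k\log\log k)$ when all surviving nodes help. With unequal links and one absent helper it can be too large by a factor $\Theta(k)$, and this order is the worst possible. We have not determined the best constants in Theorems~\ref{th:all} and~\ref{th:helper}, or the exact order of the price for $d=n-1$. We also do not know whether the logarithmic factors in Th.~\ref{th:unit} can be removed.

\appendices

\section{Proof of Proposition~\ref{pr:cap}}\label{app:cap}

Let $\Gamma$ be the minimum cost of a list of length $k$. Let the nodes of an optimal list fail in order, each with a helper set that attains the inner minimum in \eqref{eq:cost}. Given the new contents of $f_1,\dots,f_{i-1}$, the new content of $f_i$ has entropy at most its cost. These $k$ nodes determine the file, so $C\leq\Gamma$.

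For achievability we maintain finitely many rank conditions, as Wu~\cite{Wu} does for homogeneous systems. Let $R(K)$ be the least cost of appending nodes to an already listed set $K$ until at least $k$ are listed. Then $R(\emptyset)=\Gamma$, and $R(K)=0$ for $|K|\geq k$. Since $c(j|K)$ is nonincreasing in $K$, so is $R(K)$. Also
\begin{equation}\label{eq:R}
R(K)\leq c(j|K)+R(K\cup\{j\})\qquad(j\notin K).
\end{equation}
Take a file of $\Gamma$ symbols, and let $V_K$ be the space of linear forms stored on $K$. We maintain
\begin{equation}\label{eq:inv}
\dim V_K\geq\Gamma-R(K)\qquad\text{for all }K\subseteq[n],
\end{equation}
which implies that any $k$ nodes can decode. Initially, generic contents give $\dim V_K=\min\{\Gamma,\sum_{j\in K}\alpha_j\}$, and \eqref{eq:inv} follows from \eqref{eq:R}.

To repair $j$ from $S$, let each helper $i$ send $\beta_{ijS}$ generic forms from its space, and let $U$ be their span. Fix $K\not\ni j$. By Lemma~\ref{lem:rado}, there is $J\subseteq S$ such that, with $K'=K\cup(S\setminus J)$,
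\begin{align*}
\dim(V_K+U)&=\sum_{i\in J}\beta_{ijS}+\dim V_{K'}\\
&\geq c(j|K')+\Gamma-R(K')\\
&\geq\Gamma-R(K'\cup\{j\})\geq\Gamma-R(K\cup\{j\}).
\end{align*}
The new node keeps $\alpha_j$ generic forms from $U$. The new dimension of $V_{K\cup\{j\}}$ is the smaller of $\dim(V_K+U)$ and $\alpha_j+\dim V_K$. The latter is also at least $\Gamma-R(K\cup\{j\})$, by \eqref{eq:R} and \eqref{eq:inv}. So \eqref{eq:inv} is restored. Each generic choice involves at most $2^n$ minors of degree at most $\Gamma$, so one field with more than $2^n\Gamma$ elements serves for all repairs.\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:free}}\label{app:free}

We work inside $G[B]$. Call nonnegative lengths $x_j,x_{ij}$ on the nodes and arcs \emph{feasible} if every directed cycle has length at least one. Their \emph{volume} is $\mu=\sum_j\mu_j$, where $\mu_j=\alpha_jx_j+\sum_i\beta_{ij}x_{ij}$. By linear programming duality, $\nu(B)$ is the least volume of feasible lengths. It suffices to find, for any feasible lengths, a suitable set of weight at most $\kappa\mu$.

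\emph{Symmetric links.} Choose $\theta$ uniformly in $(0,1/2]$. Delete the nodes with $x_j\geq\theta$, and the arcs $(i,j)$ with $i>j$ between the remaining nodes. This frees all nodes. Node $j$ is deleted with probability at most $2x_j$. Nodes $i$ and $j$ both remain with probability at most $\max\{1-x_i-x_j,0\}\leq x_{ij}+x_{ji}$. So the expected weight is at most $2\mu$.

\emph{General links.} We use the following theorem of Even, Naor, Schieber and Sudan~\cite{ENSS}, which extends that of Seymour~\cite{Sey}. In a weighted directed graph with at most $m$ nodes and feasible lengths of volume $\mu$, some set of nodes and arcs of weight at most $\kappa_0(m)\mu$ meets every directed cycle, where $\kappa_0(m)=O(\log m\log\log m)$. (Node weights reduce to arc weights by splitting nodes.) Take $\kappa_0$ integer-valued and put $\kappa=2\kappa_0(k^2)+16$. We argue by induction on $|B|$, cutting around balls as in those papers. The case $B=\emptyset$ is trivial.

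Let $\lambda(i,v)$ be the length of a shortest path from $i$ to $v$, not counting $x_i$, with $\lambda(v,v)=0$. Feasibility gives
\begin{equation}\label{eq:round}
\lambda(i,v)+\lambda(v,i)\geq1\qquad(i\neq v).
\end{equation}
For a set $X$ of centers, put $\lambda_j=\min_{v\in X}\lambda(j,v)$. The \emph{ball} of radius $r$ is $\{j:\lambda_j\leq r\}$. Its \emph{boundary} consists of the nodes $j$ with $\lambda_j\leq r<\lambda_j+x_j$ and the arcs $(i,j)$ with $\lambda_j+x_j\leq r<\lambda_j+x_j+x_{ij}$. By averaging, every interval of length $1/4$ contains a radius whose boundary has weight at most $4\mu$.

Suppose that $j$ is in the ball and neither $j$ nor $(i,j)$ is in the boundary. Then $x_{ij}+x_j+\lambda_j\leq r$, so $i$ is in the ball. If moreover $X=\{v\}$ and $r<1$, then $i\neq v$ by feasibility.

Call $v$ \emph{small} if the ball of radius $1/4$ around $v$ has fewer than $k$ nodes. Let $X$ consist of $k$ small nodes, or of all small nodes if there are fewer. Choose a ball $Y$ around $X$ with radius in $[0,1/4]$ and boundary weight at most $4\mu$; take $Y=\emptyset$ if $X=\emptyset$. Then $|Y|\leq k^2$. Delete the boundary, and a set of weight at most $\kappa_0(k^2)\mu$ that meets all cycles of $G[Y]$. This frees all of $Y$, so we are done if $|Y|\geq\min\{k,|B|\}$.

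Otherwise $B\setminus Y$ is nonempty and contains no small node. For $v\in B\setminus Y$, let $h(v)$ be the sum of $\mu_i$ over the nodes $i\in B\setminus(Y\cup\{v\})$ with $\lambda(i,v)<1/2$. By \eqref{eq:round},
$$\sum_{v\in B\setminus Y}\mu_vh(v)\leq\frac12\Big(\sum_{v\in B\setminus Y}\mu_v\Big)^2,$$
so some $v$ has $h(v)\leq\mu/2$. (If all these $\mu_v$ vanish, any $v$ will do.) Choose a ball $Y'$ around $v$ with radius in $[1/4,1/2)$ and boundary weight at most $4\mu$, and delete this boundary. Since $v$ is not small, $|Y'|\geq k$.

Let $Z=Y'\setminus(Y\cup\{v\})$. The lengths restricted to $G[Z]$ are feasible and have volume at most $\mu/2$. Delete the set that the induction hypothesis gives for $G[Z]$. Every remaining arc into a remaining node of $Z\cup\{v\}$ starts in $Z\cup Y$, and $Y$ is freed. Hence the nodes freed in $G[Z]$ are freed in $G[B]$, and if all of $Z$ is freed then so is $v$. We have thus freed either $k$ nodes of $Z$ or all of $Y'$. The total weight is at most
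$$\big(8+\kappa_0(k^2)+\kappa/2\big)\mu=\kappa\mu,$$
as required.\hfill\IEEEQED

\begin{thebibliography}{99}

\bibitem{DGWWR} A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright, and K.~Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, 2010.

\bibitem{Tian14} C.~Tian, ``Characterizing the rate region of the $(4,3,3)$ exact-repair regenerating codes,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~32, no.~5, 2014.

\bibitem{RSK} K.~V. Rashmi, N.~B. Shah, and P.~V. Kumar, ``Optimal exact-regenerating codes for distributed storage at the MSR and MBR points via a product-matrix construction,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, 2011.

\bibitem{EEHP} T.~Ernvall, S.~El~Rouayheb, C.~Hollanti, and H.~V. Poor, ``Capacity and security of heterogeneous distributed storage systems,'' arXiv:1211.0415, 2012; \emph{IEEE J. Sel. Areas Commun.}, vol.~31, no.~12, 2013.

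\bibitem{Tian26} C.~Tian, ``Exact storage--repair-bandwidth tradeoff for $(n,k,d=k)$ exact-repair regenerating codes,'' arXiv:2611.40189, 2026.

\bibitem{Lin26} ``Exact storage--repair-bandwidth tradeoff for linear exact-repair regenerating codes,'' arXiv:2612.41270.

\bibitem{PB} A.~Patra and A.~Barg, ``Generalized regenerating codes and node repair on graphs,'' arXiv:2405.11714, 2024.

\bibitem{CASL} M.~A.~R. Chaudhry, Z.~Asad, A.~Sprintson, and M.~Langberg, ``On the complementary index coding problem,'' in \emph{Proc. IEEE ISIT}, 2011.

\bibitem{Maz} A.~Mazumdar, ``Storage capacity of repairable networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~11, 2015.

\bibitem{Sey} P.~D. Seymour, ``Packing directed circuits fractionally,'' \emph{Combinatorica}, vol.~15, no.~2, 1995.

\bibitem{ENSS} G.~Even, J.~Naor, B.~Schieber, and M.~Sudan, ``Approximating minimum feedback sets and multicuts in directed graphs,'' \emph{Algorithmica}, vol.~20, no.~2, 1998.

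\bibitem{Gad} M.~Gadouleau, ``Entropy of closure operators,'' arXiv:1307.6059, 2013.

\bibitem{DGGW} Z.~Dvir, S.~Gopi, Y.~Gu, and A.~Wigderson, ``Spanoids -- an abstraction of spanning structures, and a barrier for LCCs,'' arXiv:1809.10372, 2018.

\bibitem{AKS} M.~Ajtai, J.~Koml\'os, and E.~Szemer\'edi, ``Sorting in $c\log n$ parallel steps,'' \emph{Combinatorica}, vol.~3, no.~1, 1983.

\bibitem{RPRC} R.~Robere, T.~Pitassi, B.~Rossman, and S.~A. Cook, ``Exponential lower bounds for monotone span programs,'' in \emph{Proc. IEEE FOCS}, 2016.

\bibitem{Rado} R.~Rado, ``A theorem on independence relations,'' \emph{Quart. J. Math.}, vol.~13, 1942.

\bibitem{KM} R.~Koetter and M.~M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol.~11, no.~5, 2003.

\bibitem{Wu} Y.~Wu, ``Existence and construction of capacity-achieving network codes for distributed storage,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~28, no.~2, 2010.

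\end{thebibliography}

\end{document}
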